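# Direct proofs of Lagrangian conditions for vector optimization in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We give direct proofs of the multiplier rules of Dutta and Tammer for weakly efficient points of a locally Lipschitz map on a closed set, where the ordering cone has non-empty interior. The first rule uses the Mordukhovich subdifferential and concerns maps from an Asplund space into $\mathbb R^l$. The second uses Ioffe's approximate coderivative and holds in arbitrary Banach spaces. It takes subdifferential form when the map is strongly compactly Lipschitzian or has a strict prederivative with norm compact values. The proofs need no subdifferential calculus, extremal principle, smooth variational principle or separable reduction.

**Keywords** Non-convex vector optimization · Lagrangian conditions · Mordukhovich subdifferential · Ioffe subdifferential · Asplund space

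## 1 Introduction

Let $X$ and $Y$ be real Banach spaces, $C\subseteq X$ a closed set, $F:X\to Y$ a locally Lipschitz map and $K\subset Y$ a closed convex pointed cone with non-empty interior. These assumptions hold throughout. We study the problem

$$\text{(VP)}\qquad V\text{-}\min\ F(x),\quad\text{subject to}\quad x\in C.$$

A point $x_0\in C$ is *weakly efficient* if $F(x)-F(x_0)\notin-\operatorname{int}K$ for all $x\in C$.

Multiplier rules for such points were obtained by El Abdouni and Thibault (1992) for compactly Lipschitzian data. Rules for set-valued objectives can be found in Zheng and Ng (2006) and Mordukhovich (2006). Our subject is the two main results of Dutta and Tammer (2006), their Theorems 3.2 and 3.3.

Dutta and Tammer scalarize (VP) by the method of Gerth and Weidner (1990) and then apply a sum rule and a chain rule. Their deduction takes few lines, because the work lies in those rules. In Banach spaces they quote the calculus of Ioffe (1989) and Jourani and Thibault (1993). In Asplund spaces they quote that of Mordukhovich and Shao (1996). The latter rests on the fuzzy sum rule of Fabian (1989), whose proof combines a smooth renorming theorem, the Borwein–Preiss principle and a separable reduction. Cúth and Fabian (2016) simplified the reduction, but it remains a substantial argument.

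Our aim is to prove both theorems from the definitions. We replace the scalarizing function, on a compact set, by a smooth function all of whose derivatives are admissible multipliers. This makes a nonsmooth chain rule unnecessary. One minimization then separates the objective from the constraint.

- In the Asplund case we minimize with the help of a value function. The Asplund property is used only to differentiate two explicit sublinear functions, each at one point.
- In the Banach case we minimize a continuous function in finite dimensions. A single limit passage gives the coderivative rule and both subdifferential versions.

The only outside results needed for the two theorems are the Hahn–Banach and Banach–Alaoglu theorems and, in the Asplund case, Ekeland's principle and the fact that a Lipschitz function on an interval is the integral of its derivative.

The individual devices are known, and the contribution is their combination into a short complete proof. Logarithmic smoothing of a maximum is classical. Exact penalization is taken from Clarke (1983). Quadratic decoupling is standard (Borwein and Zhu 2005), and the use of finite dimensional subspaces follows Ioffe (1986, 1989). Reading multipliers from a value function is an idea found in Rockafellar (1982). For the link between dense subdifferentiability and sum rules or separation, see Ioffe (1983), Lassonde (2001) and Bui and Kruger (2018, Proposition 2). The sources of the lemmas are given where they appear.

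We write $B_X$ for the closed unit ball of $X$, $d_S$ for the distance to a set $S$, and $K^*=\{y^*\in Y^*:\langle y^*,k\rangle\ge0\ \ \forall k\in K\}$. The function $x\mapsto\langle y^*,F(x)\rangle$ is denoted by $\langle y^*,F\rangle$.

## 2 Preliminaries

Fix $e\in\operatorname{int}K$ and $\beta\ge1$ with $e+\beta^{-1}B_Y\subset K$, and put

$$\Lambda=\{y^*\in K^*:\langle y^*,e\rangle=1\}.$$

Every element of $\Lambda$ has norm at most $\beta$. Hence $\Lambda$ is a weak-star compact convex subset of $K^*\setminus\{0\}$.

If $y\notin-\operatorname{int}K$, separating $y$ from this open convex cone gives a non-zero $y^*\in K^*$ with $\langle y^*,y\rangle\ge0$. Since $e$ is an interior point, $\langle y^*,e\rangle>0$, so we may take $y^*\in\Lambda$. Thus the $\beta$-Lipschitz function $z(y)=\max_{y^*\in\Lambda}\langle y^*,y\rangle$ satisfies

$$z(y)\ge0\qquad\text{for all } y\notin-\operatorname{int}K.\tag{1}$$

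This function is the dual form of the Gerth–Weidner functional.

**Lemma 2.1** *Let $Q\subset Y$ be non-empty and relatively compact, and let $\eta>0$. There is a Fréchet differentiable function $s:Y\to\mathbb R$ such that $s(0)=0$, $s'(y)\in\Lambda$ for all $y\in Y$, and $s\ge z-\eta$ on $Q$.*

*Proof* Cover $Q$ by balls of radius $\eta/(4\beta)$ with centres $y_1,\dots,y_N$. Choose $y_i^*\in\Lambda$ with $\langle y_i^*,y_i\rangle=z(y_i)$. Then $y_i^*\ge z-\eta/2$ on the $i$-th ball. Take $\tau>0$ with $\tau\log N\le\eta/2$ and set

$$s(y)=\tau\log\Big(\frac1N\sum_{i=1}^N\exp\frac{\langle y_i^*,y\rangle}{\tau}\Big).$$

Then $s(0)=0$, each $s'(y)$ is a convex combination of the $y_i^*$, and $s\ge y_i^*-\eta/2$ for every $i$. □

The function $s$ is $\beta$-Lipschitz. Since $F$ is locally Lipschitz, with $y^*=s'(F(x))$ we have

$$s(F(x+h))-s(F(x))=\langle y^*,F(x+h)-F(x)\rangle+o(\|h\|).\tag{2}$$

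For a locally Lipschitz function $f$, the lower Dini derivative is

$$f^-(x,h)=\liminf_{t\downarrow0}\frac{f(x+th)-f(x)}{t}.$$

**Definition 2.1** Let $\varepsilon\ge0$. For $u\in C$, we write $x^*\in N^F_\varepsilon(C,u)$ if $\langle x^*,k\rangle\le\varepsilon\|k\|+o(\|k\|)$ as $k\to0$ with $u+k\in C$. We write $x^*\in\partial^F_\varepsilon f(x)$ if

$$f(x+k)-f(x)\ge\langle x^*,k\rangle-\varepsilon\|k\|-o(\|k\|)\qquad\text{as }k\to0.$$

The *limiting normal cone* $N_L(C,x_0)$ consists of the weak-star limits of sequences $x_j^*\in N^F_{\varepsilon_j}(C,u_j)$ with $u_j\to x_0$ and $\varepsilon_j\to0$. The *Mordukhovich subdifferential* is

$$\partial_Lf(x_0)=\{x^*:(x^*,-1)\in N_L(\operatorname{epi}f,(x_0,f(x_0)))\}.$$

If $x^*\in\partial^F_\varepsilon f(x)$, then $(x^*,-1)\in N^F_\varepsilon(\operatorname{epi}f,(x,f(x)))$ directly from the definitions. So $\partial_Lf(x_0)$ contains every weak-star limit of a sequence $x_j^*\in\partial^F_{\varepsilon_j}f(x_j)$ with $x_j\to x_0$ and $\varepsilon_j\to0$.

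The space $X$ is *Asplund* if every continuous convex function on it is Fréchet differentiable on a dense set. The next lemma, with its argument, is a one-sided form of a lemma of Fabian and Preiss (1991); see also Fabian et al. (2006).

**Lemma 2.2** *Let $m$ be a Lipschitz function on an open ball $U$ of an Asplund space $X$, and let $\varepsilon>0$. There are $w\in U$ and $x^*\in X^*$ such that, for all sufficiently small $h$,*

$$m(w+h)\ge m(w)+\langle x^*,h\rangle-\varepsilon\|h\|.$$

*Proof* Put $p(h)=\sup_{w\in U}m^-(w,h)$. This function is positively homogeneous and bounded on $B_X$. Integrating the derivative of $m$ along a segment gives

$$m(b)-m(a)\le p(b-a)\qquad(a,b\in U).$$

In particular $m(w+th+tk)-m(w)\le tp(h)+tp(k)$ for $w\in U$ and small $t>0$, so $p$ is subadditive. Being continuous and convex, $p$ has a Fréchet derivative $x^*$ at some point $v$. Choose $\gamma>0$ such that

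$$p(v-k)\le p(v)-\langle x^*,k\rangle+\varepsilon\gamma/2\qquad\text{whenever }\|k\|=\gamma.$$

Then choose $w\in U$ with $m^-(w,v)>p(v)-\varepsilon\gamma/2$. For all small $t>0$, uniformly in $\|k\|=\gamma$,

$$\begin{aligned}m(w+tk)-m(w)&=[m(w+tv)-m(w)]-[m(w+tv)-m(w+tk)]\\&\ge t\,(p(v)-\varepsilon\gamma/2)-t\,p(v-k)\\&\ge\langle x^*,tk\rangle-\varepsilon\|tk\|.\qquad\square\end{aligned}$$

We also include the short proof of a classical compactness fact (cf. Hagler and Sullivan 1980).

**Lemma 2.3** *If $X$ is Asplund, every bounded sequence $(x_j^*)$ in $X^*$ has a weak-star convergent subsequence.*

*Proof* The continuous sublinear function $p(h)=\limsup_j\langle x_j^*,h\rangle$ has a derivative $x^*$ at some point $v$. Take a subsequence with $\langle x^*_{j_i},v\rangle\to p(v)$. For $h\in X$ and $t>0$,

$$p(v)+t\limsup_i\langle x^*_{j_i},h\rangle\le p(v+th).$$

Letting $t\downarrow0$ gives $\limsup_i\langle x^*_{j_i},h\rangle\le\langle x^*,h\rangle$. Apply this to $h$ and $-h$. □

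We use Ekeland's principle (Ekeland 1974) in the following form. Let $\Psi$ be continuous and bounded below on a complete metric space, let $\varepsilon,\delta>0$, and suppose $\Psi(q_0)<\inf\Psi+\varepsilon\delta$. Then there is a point $q$ with $d(q,q_0)<\delta$ that minimizes $\Psi+\varepsilon d(\cdot,q)$.

We now turn to Ioffe's constructions.

**Definition 2.2** For a locally Lipschitz $f$ and a subspace $E\subseteq X$, let

$$\partial^-_Ef(x)=\{x^*\in X^*:\langle x^*,h\rangle\le f^-(x,h)\ \ \forall h\in E\}.$$

The *approximate subdifferential*, *normal cone* and *coderivative* are

$$\partial_af(x_0)=\bigcap_{\dim E<\infty}\limsup_{x\to x_0}\partial^-_Ef(x),\qquad N_a(C,x_0)=\bigcup_{\lambda\ge0}\lambda\,\partial_ad_C(x_0),$$

$$D_a^*F(x_0)(y^*)=\{x^*:(x^*,-y^*)\in N_a(\operatorname{gph}F,(x_0,F(x_0)))\}.$$

Here $\limsup$ is the set of weak-star limits of sequences $x_j^*\in\partial^-_Ef(x_j)$ with $x_j\to x_0$.

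Clearly $\partial_a(\lambda f)=\lambda\partial_af$ for $\lambda>0$. On each finite dimensional subspace $E$ we fix an inner product $(\cdot\,|\,\cdot)$ whose norm satisfies $|\cdot|\ge\|\cdot\|$. The following test is a variant of Ioffe's description of $\partial_a$ by Dini $\varepsilon$-subgradients.

**Lemma 2.4** *Let $f$ be a locally Lipschitz function on a Banach space $X$, and let $x^*\in X^*$. Suppose that a net $x_\alpha\to x_0$ satisfies*

$$\liminf_\alpha f^-(x_\alpha,h)\ge\langle x^*,h\rangle\qquad\text{for every }h\in X.$$

*Then $x^*\in\partial_af(x_0)$.*

*Proof* Replacing $f$ by $f-x^*$, we may assume $x^*=0$. Let $\kappa>0$ be a Lipschitz constant of $f$ near $x_0$. Fix a finite dimensional subspace $E\ne\{0\}$, a constant $c$ with $|\cdot|\le c\|\cdot\|$ on $E$, and a small $\varepsilon>0$. Let $H$ be a finite $\varepsilon/\kappa$-net of the Euclidean unit sphere of $E$.

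By hypothesis there is a point $x=x_\alpha$ with $\|x-x_0\|<\varepsilon$ and $f^-(x,h)>-\varepsilon$ for all $h\in H$. Choose $t\in(0,\varepsilon)$ with $f(x+th)-f(x)>-\varepsilon t$ for all $h\in H$. Then

$$f(x+h)-f(x)>-2\varepsilon t\qquad\text{for all }h\in E\text{ with }|h|=t.$$

Hence $f(x+h)+2\varepsilon t^{-1}|h|^2$ attains its minimum over $\{h\in E:|h|\le t\}$ at an interior point $h_0$. Therefore

$$f^-(x+h_0,h)\ge-4\varepsilon t^{-1}(h_0|h)\qquad(h\in E).$$

By the Hahn–Banach theorem, the right side extends to an element of $\partial^-_Ef(x+h_0)$ of norm at most $4c\varepsilon$. Since $\|x+h_0-x_0\|<2\varepsilon$, letting $\varepsilon\to0$ along a sequence proves the claim. □

We need the exact penalty inequality as well. If $\varphi$ is $\kappa$-Lipschitz near a point $a\in S$ and $\varphi\le0$ on $S$, then

$$\varphi\le\kappa\,d_S\qquad\text{near }a.\tag{3}$$

Indeed, $\varphi(x)\le\kappa\|x-b\|$ for $x$ and $b\in S$ near $a$, and only such $b$ matter in computing $d_S(x)$.

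Finally, consider the following compactness property of $F$ at $x_0$.

**(H)** For every $h\in X$ and $\varepsilon>0$ there is a finite set $S\subset Y$ such that $t^{-1}[F(x+th)-F(x)]\in S+\varepsilon B_Y$ for all $x$ near $x_0$ and all small $t>0$.

*Remark 2.1* Property (H) holds if $F$ is strongly compactly Lipschitzian at $x_0$, or has a strict prederivative there with norm compact values (Dutta and Tammer 2006, Definitions 2.5 and 2.6). Each of these definitions provides compact sets $R(v)\subset Y$ such that

$$t^{-1}[F(x+tv)-F(x)]\in R(v)+r\,\|v\|B_Y$$

for $(x,v,t)$ near $(x_0,0,0)$ with $t>0$, where the remainder $r$ tends to $0$ as $(x,v,t)\to(x_0,0,0)$. This is all we use. Given $h$ and $\varepsilon$, take $v=\gamma h$ with $\gamma>0$ so small that $r\|h\|\le\varepsilon/2$ for $x$ near $x_0$ and small $t$. Then any finite $\varepsilon/2$-net $S$ of $\gamma^{-1}R(\gamma h)$ satisfies (H).

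## 3 Main results

In both proofs we translate so that $x_0=0$ and $F(0)=0$. We let $\ell\ge1$ be a Lipschitz constant of $F$ near $0$ and put $\lambda=\beta\ell$. By (1), weak efficiency gives

$$z(F(x))\ge0\qquad(x\in C).\tag{4}$$

The two proofs are independent of each other. We begin with Theorem 3.2 of Dutta and Tammer (2006).

**Theorem 3.1** *Let $X$ be an Asplund space, $Y=\mathbb R^l$, $F$ locally Lipschitz and $C$ closed. If $x_0$ is a weakly efficient point of (VP), there is $y^*\in K^*\setminus\{0\}$ such that*

$$0\in\partial_L\langle y^*,F\rangle(x_0)+N_L(C,x_0).$$

*Proof* Let $\varepsilon\in(0,1)$ be so small that $F$ is $\ell$-Lipschitz on $3\varepsilon B_X$, and put $D=C\cap\varepsilon B_X$. The set $F(D)$ is bounded in $\mathbb R^l$, so Lemma 2.1 applies with $Q=F(D)$ and $\eta=\varepsilon^2/4$. The function $f=s\circ F$ is $\lambda$-Lipschitz on $3\varepsilon B_X$ and $f(0)=0$. By (4), $f\ge-\varepsilon^2/4$ on $D$.

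On the open ball $U=\{w:\lambda\|w\|<\varepsilon^2/8\}$ define

$$m(w)=\inf_{u\in D}\{f(u+w)+\varepsilon\|u\|\}.$$

This function is $\lambda$-Lipschitz, and $m(w)\le f(w)<\varepsilon^2/8$. Take $w$ and $x^*$ from Lemma 2.2. The inequality of that lemma gives $\|x^*\|\le\lambda+\varepsilon$. It also shows that, for some $\delta\in(0,\varepsilon/4)$ with $w+\delta B_X\subset U$,

$$\Psi(u,h):=f(u+w+h)+\varepsilon\|u\|-\langle x^*,h\rangle+\varepsilon\|h\|\ \ge\ m(w)\qquad\text{on }D\times\delta B_X.$$

By the definition of $m$, some $u_0\in D$ satisfies $\Psi(u_0,0)<m(w)+\varepsilon\delta$. Since $f(u_0+w)\ge-\varepsilon^2/4-\varepsilon^2/8$, this forces $\|u_0\|<\varepsilon/2+\delta$.

Ekeland's principle on $D\times\delta B_X$, with the sum norm, gives $(u,h)$ such that $\|u-u_0\|+\|h\|<\delta$ and

$$\Psi(u',h')+\varepsilon\|u'-u\|+\varepsilon\|h'-h\|\ge\Psi(u,h)\qquad\text{for all }(u',h')\in D\times\delta B_X.$$

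Here $\|u\|<\varepsilon$ and $\|h\|<\delta$, so neither ball constraint is active. Put $x=u+w+h$, so that $\|x\|<2\varepsilon$. For small $k$, test this inequality first with $(u,h+k)$ and then with $(u+k,h-k)$. We obtain

$$f(x+k)-f(x)\ge\langle x^*,k\rangle-2\varepsilon\|k\|,$$

$$\langle-x^*,k\rangle\le4\varepsilon\|k\|\quad\text{if }u+k\in C.$$

With $y^*=s'(F(x))\in\Lambda$, relation (2) turns these into

$$x^*\in\partial^F_{2\varepsilon}\langle y^*,F\rangle(x),\qquad-x^*\in N^F_{4\varepsilon}(C,u).$$

Carry out this construction for a sequence $\varepsilon_j\to0$, obtaining $x_j,u_j,x_j^*,y_j^*$. By Lemma 2.3 and the compactness of $\Lambda\subset\mathbb R^l$, we may assume that $x_j^*\to x^*$ weak-star and $y_j^*\to y^*\in\Lambda$ in norm. Then $-x^*\in N_L(C,0)$. Moreover,

$$x_j^*\in\partial^F_{\sigma_j}\langle y^*,F\rangle(x_j),\qquad\text{where }\sigma_j=2\varepsilon_j+\ell\|y_j^*-y^*\|\to0.$$

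Hence $x^*\in\partial_L\langle y^*,F\rangle(0)$. □

The next result is Theorem 3.3 of Dutta and Tammer (2006). Among the lemmas, its proof uses only Lemmas 2.1 and 2.4.

**Theorem 3.2** *Let $X$ and $Y$ be arbitrary Banach spaces, $F$ locally Lipschitz and $C$ closed. If $x_0$ is a weakly efficient point of (VP), there is $y^*\in K^*\setminus\{0\}$ such that*

$$0\in D_a^*F(x_0)(y^*)+N_a(C,x_0).\tag{5}$$

*If $F$ satisfies (H) at $x_0$, then the same $y^*$ satisfies*

$$0\in\partial_a\langle y^*,F\rangle(x_0)+N_a(C,x_0).\tag{6}$$

*In particular, (6) holds if $F$ is strongly compactly Lipschitzian at $x_0$ or has a strict prederivative there with norm compact values.*

*Proof* By (3) and (4), there is $\rho>0$ such that $z(F(x))+\lambda d_C(x)\ge0$ for $\|x\|\le\rho$.

Fix a finite dimensional subspace $E\subseteq X$ and $\varepsilon\in(0,\rho)$, and put $D=E\cap\varepsilon B_X$. Take $s$ from Lemma 2.1 with the compact set $Q=F(D)$ and $\eta=\varepsilon^2/2$. Choose $n>0$ with $\lambda/n\le\varepsilon$ and $\lambda^2/n<\varepsilon^2/2$. The continuous coercive function

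$$\Phi(x,u)=s(F(x))+\varepsilon\|x\|+\lambda d_C(u)+n|x-u|^2$$

has a minimizer $(x,u)$ on $D\times E$.

The inequality $\Phi(x,u)\le\Phi(x,x)$ gives $n|x-u|^2\le\lambda|x-u|$, so $\|x-u\|\le\lambda/n\le\varepsilon$. The inequality $\Phi(x,u)\le\Phi(0,0)=0$ then gives

$$\varepsilon\|x\|\le-s(F(x))-\lambda d_C(x)+\lambda\|x-u\|\le\eta+\lambda^2/n<\varepsilon^2.$$

Thus $\|x\|<\varepsilon$, and both $x$ and $u$ can be varied freely in $E$. Put $y^*=s'(F(x))\in\Lambda$ and $\langle x^*,h\rangle=2n(u-x\,|\,h)$. Varying each variable in turn and using (2), we obtain

$$\langle y^*,F\rangle^-(x,h)\ge\langle x^*,h\rangle-\varepsilon\|h\|,\qquad\lambda d_C^-(u,h)\ge-\langle x^*,h\rangle\qquad(h\in E).$$

The second inequality shows that $x^*$ has norm at most $\lambda$ on $(E,\|\cdot\|)$. Extend it to $X$ with the same norm.

Direct the pairs $\alpha=(E,\varepsilon)$ by increasing $E$ and decreasing $\varepsilon$, and write $x_\alpha,u_\alpha,x_\alpha^*,y_\alpha^*$ for the objects just constructed. Then $x_\alpha\to0$ and $u_\alpha\to0$. By the Banach–Alaoglu theorem, along a subnet $x_\alpha^*\to x^*$ and $y_\alpha^*\to y^*\in\Lambda$ weak-star. Each $h\in X$ eventually lies in $E$, so for all $h\in X$

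$$\liminf_\alpha\,\langle y_\alpha^*,F\rangle^-(x_\alpha,h)\ge\langle x^*,h\rangle,\qquad\liminf_\alpha\,\lambda d_C^-(u_\alpha,h)\ge-\langle x^*,h\rangle.\tag{7}$$

The theorem now follows from three applications of Lemma 2.4.

*The normal cone.* The second inequality in (7) gives $-x^*\in\lambda\partial_ad_C(0)\subseteq N_a(C,0)$.

*The coderivative.* Let $G=\operatorname{gph}F$. By (3), there is $\mu>0$ with $\beta\|F(x)-y\|\le\mu d_G(x,y)$ near $(0,0)$. So for $(h,k)\in X\times Y$, large $\alpha$ and small $t>0$,

$$\mu d_G(x_\alpha+th,F(x_\alpha)+tk)\ge\langle y_\alpha^*,F(x_\alpha+th)-F(x_\alpha)-tk\rangle.$$

Divide by $t$, let $t\downarrow0$ and use (7). Since $d_G(x_\alpha,F(x_\alpha))=0$, this gives

$$\liminf_\alpha\,\mu d_G^-\big((x_\alpha,F(x_\alpha)),(h,k)\big)\ge\langle x^*,h\rangle-\langle y^*,k\rangle.$$

Hence $(x^*,-y^*)\in\mu\partial_ad_G(0,0)$. Thus $x^*\in D_a^*F(0)(y^*)$, which proves (5).

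*The subdifferential.* Assume (H). Given $h$ and $\varepsilon$, let $S$ be the corresponding finite set. For large $\alpha$,

$$\langle y^*,F\rangle^-(x_\alpha,h)\ge\langle y_\alpha^*,F\rangle^-(x_\alpha,h)-\max_{y\in S}|\langle y_\alpha^*-y^*,y\rangle|-2\beta\varepsilon.$$

The maximum tends to $0$ and $\varepsilon$ is arbitrary, so (7) gives $\liminf_\alpha\langle y^*,F\rangle^-(x_\alpha,h)\ge\langle x^*,h\rangle$. Hence $x^*\in\partial_a\langle y^*,F\rangle(0)$, which proves (6). The last assertion follows from Remark 2.1. □

*Remark 3.1* In both theorems $y^*$ lies in $\Lambda$, which is the convex subdifferential of $z$ at $0$. The proofs therefore retain Dutta and Tammer's interpretation of the multiplier as a subgradient of a convex scalarizing function.

## 4 Applications to strictly differentiable problems

It remains to derive the differentiable statements of Dutta and Tammer (2006), namely their Theorem 3.1 and the last assertion of their Theorem 3.2.

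Strict differentiability at $x_0$ implies that, for each $h$,

$$t^{-1}[F(x+th)-F(x)]\to F'(x_0)h\qquad\text{as }x\to x_0,\ t\downarrow0.$$

For a locally Lipschitz $f$, Clarke's directional derivative is $f^\circ(x_0,h)=\limsup_{x\to x_0,\,t\downarrow0}t^{-1}[f(x+th)-f(x)]$. The Clarke normal cone $N_c(C,x_0)$ is the weak-star closed cone generated by the functionals $x^*\le d_C^\circ(x_0,\cdot)$.

**Theorem 4.1** *Let $x_0$ be a weakly efficient point of (VP), where $C$ is closed and $F$ is locally Lipschitz and strictly differentiable at $x_0$. Then there is $y^*\in K^*\setminus\{0\}$ such that*

$$0\in F'(x_0)^*y^*+N_c(C,x_0).$$

*If $X$ is Asplund and $Y=\mathbb R^l$, the same assertion holds with $N_L(C,x_0)$ in place of $N_c(C,x_0)$.*

*Proof* For a locally Lipschitz $f$ we have $\limsup_{x\to x_0}f^-(x,h)\le f^\circ(x_0,h)$. Hence $x^*\le f^\circ(x_0,\cdot)$ for every $x^*\in\partial_af(x_0)$. The same holds for every weak-star limit $x^*$ of a sequence $x_j^*\in\partial^F_{\sigma_j}f(x_j)$ with $x_j\to x_0$ and $\sigma_j\to0$.

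Taking $f=d_C$ gives $N_a(C,x_0)\subseteq N_c(C,x_0)$. For $f=\langle y^*,F\rangle$, the function $f^\circ(x_0,\cdot)$ is the linear functional $F'(x_0)^*y^*$, so every such $x^*$ equals $F'(x_0)^*y^*$.

Property (H) holds with $S=\{F'(x_0)h\}$, so the first assertion follows from (6). The second follows by applying the same observation to the limit $x^*$ constructed in the proof of Theorem 3.1. □
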